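# Policy optimization for diffusions with controlled volatility: near-parametric rates without realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the best policy in a given class for an unknown diffusion that is observed and controlled every $\eta$ units of time. The actions may change both the drift and the volatility. Different policies then induce asymptotically singular path laws, and importance sampling has variance exponential in $1/\eta$. We construct an open-loop exploration scheme and explicit signed weights with bias $\varepsilon$ and variance $\varepsilon^{-o(1)}$, uniformly in $\eta$. As a consequence, $N$ episodes suffice to compete with any finite class $\Pi$ of smooth policies up to an error $N^{o(1)}\sqrt{\log|\Pi|/N}$. The exponent $1/2$ is optimal. The method uses no model of the dynamics, the value function or a density ratio. Rewards need only be bounded, the noise may be degenerate, and the dimension enters only through the constants in the assumptions. The proof turns energy estimates of the kind used by Mou and Zhu for policy evaluation into an analytic continuation of the value in the policy.

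## 1 Introduction

A continuous-time system sampled at step $\eta$ is a Markov decision process (MDP) whose horizon is of order $1/\eta$. General guarantees for reinforcement learning (RL) therefore get worse as the data get finer. Mou and Zhu [MZ24] showed that this can be avoided when a fixed policy is evaluated. They built model-free Bellman operators of any order, and they used coercivity and boundedness of an elliptic generator to obtain an approximation factor that does not depend on $\eta$. They left policy optimization and degenerate noise open.

We study policy optimization for the controlled diffusion

$$dX_t=b^{A_t}(X_t)\,dt+\sigma^{A_t}(X_t)\,dB_t,\qquad 0\le t\le T.\tag{1}$$

The coefficients are unknown, and the action $A_t$ is updated every $\eta$ units of time. Given a policy class $\Pi$ and $N$ episodes, we want a policy whose value is close to the best in $\Pi$.

There are two standard approaches. Value-based methods can be free of the horizon [Mou26], but they pay the error of approximating an unknown value function, which may be much more complicated than the policies in $\Pi$. Importance sampling needs no value function, but its variance is exponential in $1/\eta$.

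When the actions change the volatility, as in portfolio choice, even knowledge of the dynamics does not rescue importance sampling. The quadratic variation of a path reveals the policy that produced it. For $dX_t=\sqrt{A_t}\,dB_t$ with $A_t\in\{1,2\}$, the likelihood ratio of the state path between a constant action and uniformly random actions has second moment $e^{cT/\eta}$. This leads to the following question.

> When the actions change the volatility, can one compete with an arbitrary class of smooth policies at nearly the statistical cost of supervised learning, uniformly in the stepsize?

We prove that one can, provided that the learner chooses how to explore.

- We construct a policy-independent exploration scheme and, for each policy, a signed weight with bias $\varepsilon$ and variance $\varepsilon^{-o(1)}$ (Theorem 1). The structural assumption is that the part of the generator affected by the actions is dominated by the noise.
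- We obtain uniform policy evaluation and policy optimization at the rate $N^{-1/2+o(1)}$ (Theorem 2). The same weights estimate value functions off-policy with approximation factor one. For smooth rewards, they reach the continuous-time value to any order in $\eta$.
- We show that the exponent $1/2$ is optimal, and that neither the noise assumption nor the dependence on the initial law can be removed (Proposition 1).

Section 2 states the assumptions, Section 3 constructs the weights, and Section 4 gives the learning guarantees. Sections 5 and 6 contain the main proofs and the limitations.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex in $\mathbb R^m$, and $\bar\pi$ for its center. For a probability density $\xi$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the complex space $\mathbb L^2(\xi)$, and $*$ is the adjoint in that space. We set $\operatorname{div}_\xi v=\xi^{-1}\nabla\cdot(\xi v)$. Functions are identified with multiplication operators, and $[P,Q]=PQ-QP$. "Smooth" means bounded with bounded derivatives of all orders. The constants $c,C>0$ may change from line to line and depend only on the parameters $(M,m,T)$ below.

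### 1.1 Related work

**Continuous-time RL.** The analysis of [MZ24] was extended to finite samples in [Mou25] and to off-policy control in [Mou26]. Yao et al. [YZYZ26] give end-to-end guarantees for policy iteration with linear features. In both control papers the diffusion matrix is uniformly elliptic and independent of the action, and the bounds contain the error of approximating a value or $Q$-function. These methods use logged data and target the globally optimal policy. Ours uses a designed experiment and targets the best policy in $\Pi$. Controlled volatility is allowed in the formulations of [WZZ20, JZ23], and [JOZ25] studies the error caused by sampling actions on a grid. We know of no published guarantee for controlled volatility that is uniform in $\eta$, needs no realizability, and has a dimension-independent exponent.

**Agnostic policy learning.** In general MDPs, importance sampling competes with a policy class at a cost exponential in the horizon [KMN99]. Marginalized weights avoid this cost but need a model of a density ratio [LLTZ18]. Positive results without realizability assume low-rank dynamics [SDMMS21] or combinatorial structure of the class [JLRSS23]. Agnostic learning remains intractable even when resets with good coverage are available [KLS25].

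**Borrowed tools.** Our exploration noise is a tapered version of Voss's generator of $1/f$ noise [Gar78]. Noise of this type was found empirically to work well in RL [EHPM23]. Adding noise and extrapolating it away is the idea of SIMEX [CS94], and polynomial expansions in the policy appear in [TVM20, CEY22]. We also use quadratic partitions of unity [CFKS87], defect operators of contractions [SF70], the median of means [LM19], and the Talay–Tubaro expansion [TT90]. The main new step is Lemma 4, a stability estimate for complex-valued policies with memory.

## 2 Problem setup

The state space is $\mathbb R^d$ or a torus, and the action set is $[m]$. We take $\eta=2^{-L}$, with integers $L\ge0$ and $T\ge1$, and write $H=T/\eta$ and $x_k=X_{k\eta}$.

An episode starts from a density $\xi_0$. At step $k<H$ the learner observes $x_k$, chooses an action $A_k$, and holds it for time $\eta$. It observes rewards $Y_0,\dots,Y_H\in[-1,1]$. Each is drawn with fresh randomness, with mean $r(x_k,A_k)$ for $k<H$ and mean $r_T(x_H)$ for $k=H$. The functions $r$ and $r_T$ are measurable. The return is $Y=\eta\sum_{k<H}Y_k+Y_H$.

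A policy is a map $\pi$ from states to $\Delta$, and it draws $A_k\sim\pi(x_k)$. Its value function and value are

$$f^\pi_\eta(x)=\mathbb E^\pi[Y\mid x_0=x],\qquad J_\eta(\pi)=\int f^\pi_\eta\,\xi_0 .$$

Let $\Lambda^a=\sigma^a(\sigma^a)^\top$. We write $\mathcal A^a$ and $\mathcal P^a_t$ for the generator and the semigroup under the constant action $a$.

> **(RE($M$))** There are a positive probability density $\xi$, a positive semidefinite matrix field $\Lambda$, and vector fields $v_0,v^1,\dots,v^m$ such that
> $$\mathcal A^af=v_0\cdot\nabla f+\tfrac12\operatorname{div}_\xi(\Lambda^a\nabla f)+v^a\cdot\nabla f,$$
> where $\Lambda\preceq\Lambda^a\preceq M\Lambda$, $\ v^a(v^a)^\top\preceq M\Lambda$, and $|\operatorname{div}_\xi v_0|\le M$.

We call this *relative ellipticity*. The matrix $\Lambda$ may be singular, $\xi$ need not be stationary, and no bound on the size of the common drift $v_0$ enters. The learner knows none of these objects.

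Put $|\nabla y|_\Lambda=|\Lambda^{1/2}\nabla y|$. For $V\ge1$, define

$$|y|_V=\sup|y|+V^{-1}\sup|\nabla y|_\Lambda+V^{-2}\sup\Big(|v_0\cdot\nabla y|+\max_a|\mathcal A^ay|\Big).\tag{2}$$

> **(Pol($M$))** The policy has the form $\pi_a=\varphi_a^2$, with real functions $\varphi_a$ such that $|\varphi_a|_1\le M$.

Softmax policies satisfy this condition when their logits have bounded derivative terms in (2). We also assume that $b^a,\sigma^a,v_0,\nabla\log\xi$ and $\varphi_a$ are smooth. This is only used to justify integration by parts. Except in Corollary 2, no bound on their derivatives enters our constants.

**Example 1 (Uniformly elliptic systems).** Suppose $\lambda_{\min}I\preceq\Lambda^a\preceq\lambda_{\max}I$. Take $\Lambda=\lambda_{\min}I$, $v_0=0$, and any $\xi$ with smooth $\nabla\log\xi$, such as $\xi\propto e^{-\sqrt{1+|x|^2}}$. Then $v^a=b^a-\frac12\operatorname{div}_\xi\Lambda^a$ is bounded. So the ellipticity and Lipschitz conditions of [MZ24], imposed for each action, imply (RE).

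**Example 2 (Noise on the actuated coordinates).** Let $X=(X',X'')$ with $dX'=b_0(X)\,dt$ and $dX''=b^a(X)\,dt+\sigma^a(X)\,dB$, where the noise is uniformly elliptic in $X''$ only. Then (RE) holds with $v_0=(b_0,0)$ and $\xi$ as above. No bracket condition is needed.

**Example 3 (Langevin diffusion with controlled mobility).** Let $\xi\propto e^{-U}$, $v_0=0$, $I\preceq\Lambda^a\preceq MI$ and $|v^a|^2\le M$. The constant $M$ depends on neither $d$ nor $U$, although an action may change the volatility of every coordinate.

## 3 Signed weights for singular dynamics

Fix $\varepsilon\le e^{-2}$ and set

$$n=\log(1/\varepsilon),\qquad q=\lceil n^{1/33}\rceil,\qquad \ell_0=q^2,\qquad \ell_1=\lceil n^2\rceil .$$

For $\ell\le L$, a *block of level $\ell$* is the set of steps in a time interval $[i2^{-\ell},(i+1)2^{-\ell})$. Let $I_\ell(k)$ be the block of level $\ell$ that contains $k$, and let $[k]_\ell$ be its first step. For $\ell>L$ put $[k]_\ell=k$.

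### 3.1 Surrogate policies

For $z,s\in[0,1]$ and a deterministic path $\nu\in\Delta^H$, consider the policy that draws $A_k$ from

$$p_k=(1-s)\Big\{(1-z)\,\pi(x_{[k]_{\ell_0}})+z\,\pi(x_{[k]_{\ell_1}})\Big\}+s\,\nu_k .\tag{3}$$

Denote its value function by $f_{z,s,\nu}$. At $(z,s)=(1,0)$ this policy is close to $\pi$. When $z$ is small, $s$ is not too small and $\nu$ is random, the feedback in (3) can be hidden in the noise $s\nu$. We evaluate such policies by reweighting the learner's own noise, and then extrapolate to $(1,0)$.

Let $z_0,\dots,z_{K_1}$ be the Chebyshev extreme points of $[0,n^{-5}]$, with $K_1=\lceil n/q\rceil$. Let $s_0,\dots,s_{K_2}$ be those of $[q^{-3},q^{-1}]$, with $K_2=\lceil n\rceil$. Let $\alpha_i$ and $\beta_j$ be the corresponding Lagrange weights for evaluation at $z=1$ and at $s=0$.

### 3.2 Exploration

To each block $I$ of level $\ell\le\ell_1\wedge L$, attach an independent standard Gaussian vector $\zeta_I$ on the hyperplane $\{v\in\mathbb R^m:\sum_av_a=0\}$. Define

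$$Z_k=\sum_{\ell=0}^{\ell_1\wedge L}\varsigma_\ell\,\zeta_{I_\ell(k)},\qquad \varsigma_\ell=\frac{\varsigma}{(\ell+1)^2},$$

where $\varsigma$ is determined by $\sum_{\ell\ge0}\varsigma_\ell\sqrt{2\log(2^{\ell+1}mT)}=1/(2m)$. The Gaussian maximal inequality and Markov's inequality give

$$p_*:=\mathbb P(\bar\pi+Z_k\in\Delta\text{ for all }k)\ge\tfrac12 .$$

In each episode the learner draws $Z$ and a uniform index $j\in\{0,\dots,K_2\}$, and sets $s=s_j$. It samples $A_k$ from $\bar\pi+sZ_k$ if this vector lies in $\Delta$, and from $\bar\pi$ otherwise. This rule uses neither the states nor the policy class.

### 3.3 The weights

For $I=I_\ell(k)$, let $d_I=\pi(x_{[k]_\ell})-\pi(x_{[k]_{\ell-1}})$, where the last term is replaced by $\bar\pi$ when $\ell=0$. Define

$$\mu_I^z=\frac{1-s}{s\varsigma_\ell}\,d_I\quad(\ell\le\ell_0),\qquad \mu_I^z=\frac{(1-s)z}{s\varsigma_\ell}\,d_I\quad(\ell>\ell_0),$$

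$$\mathcal L_z=\exp\Big\{\sum_I\big(\mu_I^z\cdot\zeta_I-\tfrac12|\mu^z_I|^2\big)\Big\},\qquad \nu^z_k=\bar\pi+Z_k-\sum_\ell\varsigma_\ell\,\mu^z_{I_\ell(k)} .$$

The weight of the episode for the policy $\pi$ is

$$W^\pi=\frac{(K_2+1)\beta_j}{p_*}\sum_{i=0}^{K_1}\alpha_i\,\mathcal L_{z_i}\,\mathbf 1\{\nu^{z_i}\in\Delta^H\}.\tag{4}$$

It depends only on the learner's noise and on the values of $\pi$ along the observed states.

**Theorem 1.** *There is $\varepsilon_0=\varepsilon_0(M,m,T)>0$ with the following property. Assume (RE($M$)) and (Pol($M$)). For every stepsize $\eta$ and every $\varepsilon\le\varepsilon_0$,*

$$\big\|\,\mathbb E[W^\pi Y\mid x_0=\cdot\,]-f^\pi_\eta\big\|\le\varepsilon,\qquad \sup_x\mathbb E\big[(W^\pi Y)^2\mid x_0=x\big]\le\exp\big\{(\log\tfrac1\varepsilon)^{0.98}\big\}.$$

The proof is given in Section 5.1.

Three comments may help. First, the variance grows more slowly than every power of $1/\varepsilon$, and neither bound involves $\eta$. Second, the volatility ratio $M$ is arbitrary, so this is not a small-perturbation result. Third, we never compare the path laws of two policies. The extrapolation is justified by showing that the value is, up to a negligible error, a polynomial in $(z,s)$ that stays bounded on a very large complex disc in $z$. The exponent $0.98$ has not been optimized.

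## 4 Learning guarantees

### 4.1 Policy optimization

Let $\chi\ge\|\xi_0/\xi\|$ be a known bound, and let $\delta\le1/2$. Run $N$ episodes with $\varepsilon=1/(8\chi N)$. Form $\lceil8\log(|\Pi|/\delta)\rceil$ groups of equal size, discarding leftover episodes. Let $\widehat J(\pi)$ be the median of the group averages of $W^\pi Y$, clipped to $[-T-1,T+1]$. If there are more groups than episodes, set $\widehat J=0$.

**Theorem 2.** *Assume (RE($M$)), and let $\Pi$ be a finite class of policies that satisfy (Pol($M$)). For every $\eta$, with probability at least $1-\delta$,*

$$\max_{\pi\in\Pi}\big|\widehat J(\pi)-J_\eta(\pi)\big|\le\mathcal E_N:=C\exp\big\{(\log 8\chi N)^{0.98}\big\}\sqrt{\frac{\log(|\Pi|/\delta)}N}.$$

*In particular, a maximizer $\widehat\pi$ of $\widehat J$ satisfies $J_\eta(\widehat\pi)\ge\max_\Pi J_\eta-2\mathcal E_N$.*

The proof is given in Section 5.3.

The bound has no approximation term. The class need not contain a good policy, and no representation of a value function is assumed. The dependence on $\chi$ is sub-polynomial.

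Infinite classes can be replaced by finite nets. Indeed, Lemma 3 below and the Schwarz lemma give $|J_\eta(\pi)-J_\eta(\pi')|\le C\chi\max_a|\pi_a-\pi'_a|_1$, uniformly in $\eta$.

### 4.2 Value function approximation

Suppose $\xi_0=\xi$. Let $\psi_1,\dots,\psi_p$ be a real orthonormal basis of a subspace $\mathbb K\subset\mathbb L^2(\xi)$. Let $\widehat f\in\mathbb K$ be the function whose coefficients are the sample averages of $W^\pi Y\psi_i(x_0)$.

**Corollary 1.** *In the setting of Theorem 1,*

$$\mathbb E\|\widehat f-f^\pi_\eta\|^2\le\inf_{f\in\mathbb K}\|f-f^\pi_\eta\|^2+\varepsilon^2+\frac pN\exp\big\{(\log\tfrac1\varepsilon)^{0.98}\big\}.$$

This is also proved in Section 5.3. The norm is weaker than the Sobolev norm used in [MZ24]. On the other hand, the data are off-policy, the approximation factor is one, and no condition links $\eta$ to $\mathbb K$.

### 4.3 High-order accuracy in the stepsize

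Let $J_0(\pi)$ be the continuous-time value for the generator $\sum_a\pi_a\mathcal A^a$, the running reward $\sum_a\pi_ar(\cdot,a)$ and the terminal reward $r_T$, as in [WZZ20]. Fix an order $\kappa$ with $2^{\kappa-1}\eta\le1$. Divide the episodes equally among the holding times $\eta,2\eta,\dots,2^{\kappa-1}\eta$. Let $\widehat J^{(\kappa)}$ be the Lagrange extrapolation of the $\kappa$ resulting estimates to holding time zero.

**Corollary 2.** *In the setting of Theorem 2, suppose also that $r$ and $r_T$ are smooth. With probability at least $1-\kappa\delta$,*

$$\max_{\pi\in\Pi}|\widehat J^{(\kappa)}(\pi)-J_0(\pi)|\le C_\kappa\,\mathcal E_N+C'\eta^\kappa .$$

*Here $C_\kappa$ depends only on $\kappa$. The constant $C'$ depends on $(\kappa,m,T,d)$ and on derivative bounds for the coefficients, the rewards and the functions $\varphi_a$.*

The proof is in Appendix A.

### 4.4 Lower bounds

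Here an algorithm may choose its actions adaptively during $N$ episodes. It then outputs $\widehat\pi\in\Pi$, and its regret is $\max_\Pi J_\eta-J_\eta(\widehat\pi)$.

**Proposition 1.** *Let $m=2$ and $T=1$. In each case below there are a class $\Pi$ of state-independent policies and a family of problems such that every algorithm, on some member of the family, suffers the stated regret with probability at least $1/3$.*

1. *The regret is at least $1/(40\sqrt N)$, with $d=1$ and $M=\chi=|\Pi|=2$.*
2. *The regret is at least $1/4$, with $M=2$ and $|\Pi|=4N$, if $d$, $\chi$ and $1/\eta$ may be large.*
3. *The regret is at least $1/4$, with $d=\chi=2$, $|\Pi|=4N$ and $\eta$ small, for a noise-free system in which every action preserves $\xi$.*

The proof is in Appendix B. Part 3 shows that coverage alone does not explain Theorem 2: the noise is essential.

## 5 Proofs

We first reduce Theorem 1 to an analytic statement, and then prove that statement. Throughout, $n$ is large in terms of $(M,m,T)$.

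By (Pol($M$)) and Itô's formula, $\pi(X_t)$ has bounded drift and bounded quadratic variation rate under any non-anticipating actions. Hence, for $h\le1$,

$$\mathbb P\Big(\sup_{t\le h}|\pi(X_{t_0+t})-\pi(X_{t_0})|>\lambda\ \Big|\ \text{past at }t_0\Big)\le Ce^{-c\lambda^2/h}.\tag{5}$$

### 5.1 Proof of Theorem 1

We use two results, proved in Sections 5.1.1 and 5.2.

**Lemma 1.** *Condition on $x_0=x$ and $s=s_j$, and let $z=z_i$. Then*

$$\mathbb E\big[\mathcal L_zY\mathbf 1\{\nu^z\in\Delta^H\}\big]=p_*\,\mathbb E_\nu f_{z,s,\nu}(x),\qquad \mathbb E\mathcal L_z^2\le e^{Cq^{32}},$$

*where $\nu$ has the law of $\bar\pi+Z$ conditioned to lie in $\Delta^H$.*

**Proposition 2.** *For every $\nu\in\Delta^H$ there is a polynomial $F:\mathbb C^2\to\mathbb L^2(\xi)$ with $F(1,0)=f^\pi_\eta$ and*

$$\|F(z,s)\|\le C\qquad\text{for }|z|\le e^{cq^2},\ |s|\le c,\tag{6}$$

$$\|F(z,s)-f_{z,s,\nu}\|\le e^{-cn^2}\qquad\text{for }z\in[0,1],\ s\in[0,c].\tag{7}$$

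At a point outside the interval of the nodes, the Lagrange weights alternate in sign. For Chebyshev extreme points, their $\ell^1$-norm is therefore the modulus of the rescaled Chebyshev polynomial at that point. This gives

$$\|\alpha\|_1\le(4n^5)^{K_1},\qquad\|\beta\|_1\le\Big(\frac{q+1}{q-1}\Big)^{K_2},\qquad\text{so}\quad\|\alpha\|_1\|\beta\|_1\le e^{C(n/q)\log n}.$$

**Second moment.** Since $|Y|\le T+1$, Lemma 1 bounds the logarithm of the second moment by

$$C\big(q^{32}+(n/q)\log n\big)\le Cn^{32/33}\log n\le n^{0.98}.$$

**Bias.** By Lemma 1, $\mathbb E[W^\pi Y\mid x_0=\cdot\,]=\mathbb E_\nu\sum_{i,j}\alpha_i\beta_jf_{z_i,s_j,\nu}$. Fix $\nu$, and truncate the Taylor series of $F$ at degree $K_1$ in $z$ and degree $K_2$ in $s$. The extrapolation is exact for this truncation. By (6) and Cauchy's estimates, the remainder has norm at most $C(e^{-cq^2K_1}+(cq)^{-K_2})$ when $|z|\le1$ and $|s|\le1/q$. Combining this with (7),

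$$\Big\|\sum_{i,j}\alpha_i\beta_jf_{z_i,s_j,\nu}-f_\eta^\pi\Big\|\le e^{C(n/q)\log n}\big(e^{-cn^2}+e^{-cqn}+(cq)^{-n}\big)\le e^{-n}.$$

Averaging over $\nu$ finishes the proof. ∎

#### 5.1.1 Proof of Lemma 1

Reveal $\zeta_I$ at the first step of $I$, just after the state is observed. At that moment $\mu^z_I$ is known and bounded. Under the measure with density $\mathcal L_z$, each $\zeta_I-\mu_I^z$ is thus a standard Gaussian independent of the past, and all other transition kernels are unchanged. These shifted variables may equally be drawn in advance. Hence $\nu^z$ is an exogenous path with the law of $\bar\pi+Z$.

The increments $d_I$ telescope, so $\bar\pi+sZ_k$ equals the right side of (3) with $\nu=\nu^z$. When $\nu^z\in\Delta^H$ this vector lies in $\Delta$, and the episode follows policy (3). This proves the identity.

For the second claim, put $U=\sum_I\mu^z_I\cdot\zeta_I$ and $\Sigma=\sum_I|\mu^z_I|^2$. Since $\mathbb Ee^{4U-8\Sigma}=1$, the Cauchy–Schwarz inequality gives $\mathbb E\mathcal L_z^2\le(\mathbb Ee^{6\Sigma})^{1/2}$.

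Let $\Sigma_\ell$ be the sum of $|d_I|^2$ over the blocks of level $\ell$. Then $6\Sigma\le\sum_\ell t_\ell\Sigma_\ell$, for deterministic $t_\ell\ge0$ with

$$1\le t:=\sum_\ell t_\ell\le Cq^6\big(\ell_0^5+n^{-10}\ell_1^5\big)\le Cq^{16}.$$

By convexity, $\mathbb Ee^{6\Sigma}\le\max_\ell\mathbb Ee^{t\Sigma_\ell}$.

For $\ell\ge1$, the nonzero $d_I$ are increments of $\pi(X)$ over disjoint intervals of length $2^{-\ell}$. By (5), there is $C_1\ge1$ such that each of them satisfies $\mathbb E[e^{2^\ell|d_I|^2/C_1}\mid\text{past}]\le2$. There are two cases.

- If $2^\ell>C_1t$, Jensen's inequality and iterated conditioning give $\mathbb Ee^{t\Sigma_\ell}\le2^{C_1tT}$.
- Otherwise, $t\Sigma_\ell\le2T2^\ell t\le Ct^2$ surely.

In both cases $\mathbb Ee^{t\Sigma_\ell}\le e^{Cq^{32}}$. ∎

### 5.2 Proof of Proposition 2

We first absorb the running reward into the kernels. For $|\omega|=1$, put $P^a=(1+\omega\eta\,r(\cdot,a))\mathcal P^a_\eta$. Averaging over the unit circle gives

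$$r_T(x_H)+\eta\sum_{k<H}r(x_k,A_k)=\operatorname{avg}_\omega\Big[(r_T(x_H)+\bar\omega)\prod_{k<H}\big(1+\omega\eta\,r(x_k,A_k)\big)\Big].\tag{8}$$

All estimates below are uniform in $\omega$.

We allow functions with values in a separable Hilbert space $E$, which will carry the memory of the policy. A *multiplier* $y$ is a smooth function with values in the bounded operators on $E$. Definition (2) extends to multipliers, using operator norms and $|\nabla y|_\Lambda^2=\sum_i\|(\Lambda^{1/2}\nabla y)_i\|_{\rm op}^2$. Note that $|y^*|_V=|y|_V$. The letter $\psi$ denotes a scalar multiplier. No constant depends on $E$.

Let $\|f\|_{\mathbb H^1}^2=\|f\|^2+\int|\nabla f|_\Lambda^2\,\xi$. For $V\ge1$ with $\eta V^2\le1$, define

$$\mathcal N_V(f)^2=\eta V^2\|f\|^2+\int_0^\eta\|\mathcal P^1_tf\|^2_{\mathbb H^1}\,dt .$$

Define $\mathcal N_V^*$ in the same way from the adjoint semigroup. The *mirror* of a statement replaces the operators by their adjoints and exchanges $\mathcal N$ and $\mathcal N^*$.

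The first lemma plays the role of the coercivity and boundedness estimates in [MZ24].

**Lemma 2.** *The bound $\mathcal N_V(f)\le C\|f\|$, the following inequalities, and their mirrors all hold.*

- (a) $\|P^af\|^2+c\,\mathcal N_V(f)^2\le(1+CV^2\eta)\|f\|^2$.
- (b) $|\langle g,(P^a-P^1)f\rangle|\le C\,\mathcal N_1^*(g)\,\mathcal N_1(f)$.
- (c) $\mathcal N_V(yf)\le C|y|_V\,\mathcal N_V(f)$.
- (d) $\|[P^a,\psi]f\|\le C\sqrt\eta\,|\psi|_1\,\mathcal N_1(f)$.

The second lemma treats perturbations of $\pi$ that depend only on the current state. For multipliers $y=(y_a)_{a\in[m]}$, set $|y|_V=\max_a|y_a|_V$ and

$$Q_y=\sum_a\pi_aP^a+\sum_ay_a(P^a-P^1).$$

When $\sum_ay_a=0$, this is $\sum_a(\pi_a+y_a)P^a$.

**Lemma 3.** *There are $\rho,C_0>0$ such that the following statements and their mirrors hold whenever $|y|_V\le\rho$.*

- (a) *If $|\langle g,G\rangle|\le\lambda\,\mathcal N^*_V(g)$ for all $g$, then*
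$$\|Q_yf+G\|^2+c\,\mathcal N_V(f)^2\le e^{C_0V^2\eta}\|f\|^2+C\lambda^2.$$
- (b) $\|[Q_y,\psi]f\|\le C\sqrt\eta\,|\psi|_1\,\mathcal N_V(f)$.

We now introduce memory. Fix a smooth function $\vartheta:\mathbb R^m\to[0,1]$ that equals one for $|v|\le1/2$ and vanishes for $|v|\ge1$. For $R\ge1$ let $\Upsilon(v)=\vartheta(Rv)\,v$, extended $2\pi$-periodically in each coordinate. Let $E_R$ be the space of periodic functions of $u\in\mathbb R^m$ with norm

$$\Big\|\sum_{\theta\in\mathbb Z^m}e_\theta\, e^{i\theta\cdot u}\Big\|^2=\sum_\theta\varpi_\theta^2|e_\theta|^2,\qquad\varpi_\theta=(1+|\theta|^2/R^2)^{(m+3)/2}.$$

By the Leibniz rule, multiplication by $\Upsilon_a(u-\pi(x))$ is a multiplier on $E_R$, and

$$|\Upsilon(u-\pi)|_R\le C/R.\tag{9}$$

Let $\iota$ be the isometry that regards an $E$-valued function as an $E\otimes E_R$-valued function that is constant in $u$. Let $\operatorname{ev}$ be the substitution $u=\pi(x)$. Its norm is at most $(\sum_\theta\varpi_\theta^{-2})^{1/2}\le CR^{m/2}$.

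Consider a block of $j$ steps with operators $Q_k=Q_{y_k}$. For $w\in\mathbb C$, define

$$\widehat Q_k=Q_k+w\sum_a\Upsilon_a(u-\pi)(P^a-P^1),$$

$$S=Q_0\cdots Q_{j-1},\qquad S^w=\operatorname{ev}\,\widehat Q_0\cdots\widehat Q_{j-1}\,\iota .$$

Thus $S^w$ is the block operator obtained by adding $w\Upsilon(\pi(x_0)-\pi(x_k))$ to the action probabilities at step $k$.

**Lemma 4.** *Let $1\le V\le R$ and $\tau=j\eta\le R^{-2}$. Suppose that $|y_k|_V\le\rho/2$ for all $k$ and that $|w|\le cR$. Then*

$$\|S+t(S^w-S)\|\le e^{C_0V^2\tau/2}\qquad\text{for all complex $t$ with }|t|\le\frac c{R^{m+4}\sqrt\tau}.$$

The growth rate on the right does not depend on $R$, although $w$ may be of order $R$. Lemmas 2 to 4 are proved in Sections 5.2.1 to 5.2.3. We now deduce the proposition. Put

$$h=2^{-\ell_0},\qquad h'=2^{-\ell_1},\qquad R=h^{-1/(4m+16)},\qquad y_k=s(\nu_k-\pi).$$

Suppose first that $\eta\ge h$. Then policy (3) has no memory and does not depend on $z$. Take $F=\operatorname{avg}_\omega Q_{y_0}\cdots Q_{y_{H-1}}(r_T+\bar\omega)$. Lemma 3(a) gives (6), and the left side of (7) vanishes. From now on, assume $\eta<h$.

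**Construction and proof of (6).** Let $w_1=(1-s)(1-z)$. On the $i$-th block of level $\ell_0$, let $\mathcal T_i=S^{w_1}$, with $E=\mathbb C$. Define

$$F(z,s)=\operatorname{avg}_\omega\ \mathcal T_1\cdots\mathcal T_{T/h}\,(r_T+\bar\omega).$$

This is a polynomial, and $F(1,0)=f^\pi_\eta$ by (8).

For $|s|\le c$ and $|z|\le cR$, apply Lemma 4 with $V=1$ and $\tau=h$. We may take $t=1$, because $R^{m+4}\sqrt h=h^{1/4}$. Hence $\|\mathcal T_i\|\le e^{C_0h/2}$, and $\|F\|\le2e^{C_0T/2}$. Since $\log R\ge cq^2$, this proves (6).

**Proof of (7).** Let $z\in[0,1]$, $s\in[0,c]$ and $w_2=(1-s)z$. Consider the action probabilities

$$\pi(x_k)+s(\nu_k-\pi(x_k))+w_1\Upsilon\big(\pi(x_{[k]_{\ell_0}})-\pi(x_k)\big)+w_2\Upsilon\big(\pi(x_{[k]_{\ell_1}})-\pi(x_k)\big).\tag{10}$$

They are convex combinations of points of $\Delta$, so they define a genuine policy. They agree with (3) as long as $\pi(X)$ stays within $1/(4R)$ of its value at the start of the current block of level $\ell_0$. By (5) and a coupling, the value functions of (3) and (10) differ uniformly by at most $Ch^{-1}e^{-c/(R^2h)}\le e^{-n^2}$.

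Let $\mathcal T_i'$ be the block operator of policy (10). If $\eta\ge h'$, then $\mathcal T_i'=\mathcal T_i$ and we are done.

Otherwise, keep the value of $\pi$ at the start of the block as a free variable $u$. Apply Lemma 4 on each sub-block of length $\tau=h'$, with $E=E_R$, $V=R$, $w=w_2$, and the multipliers $y_k+w_1\Upsilon(u-\pi)$. These multipliers are admissible by (9). Let $\Phi(t)$ be the ordered product of the operators $S+t(S^{w_2}-S)$ over the $h/h'$ sub-blocks. Then

$$\mathcal T_i=\operatorname{ev}\Phi(0)\,\iota,\qquad\mathcal T'_i=\operatorname{ev}\Phi(1)\,\iota,$$

and $\|\Phi(t)\|\le e^{C_0R^2h/2}\le C$ for $|t|\le c/(R^{m+4}\sqrt{h'})$. The Schwarz lemma gives

$$\|\mathcal T_i'-\mathcal T_i\|\le CR^{m/2}R^{m+4}\sqrt{h'}\le C\sqrt{h'/h}.$$

In particular $\|\mathcal T_i'\|\le e^{Ch}$. Telescoping over the $T/h$ blocks shows that the value function of (10) is within $Ch^{-3/2}\sqrt{h'}\le e^{-cn^2}$ of $F(z,s)$. ∎

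#### 5.2.1 Proof of Lemma 2

The semigroups and their adjoints preserve smooth functions, which are dense. So it suffices to treat smooth $f$ and $g$. Let $\mathcal A$ be one of the $\mathcal A^a$ or its adjoint. Integration by parts and (RE($M$)) give

$$2\operatorname{Re}\langle f,\mathcal Af\rangle\le-\tfrac12\|f\|_{\mathbb H^1}^2+C\|f\|^2,\qquad|\langle g,(\mathcal A^a-\mathcal A^{a'})f\rangle|\le C\|g\|_{\mathbb H^1}\|f\|_{\mathbb H^1}.\tag{11}$$

Next, $[\mathcal A^a,y]f=\nabla y^\top\Lambda^a\nabla f+(\mathcal A^ay)f$. For the adjoint, $\mathcal A^ay$ is replaced by $\mathcal A^ay-2(v_0+v^a)\cdot\nabla y$. Therefore

$$\|[\mathcal A,y]f\|\le C|y|_V\big(V\|f\|_{\mathbb H^1}+V^2\|f\|\big).\tag{12}$$

Suppose that $\dot e_t=\mathcal Ae_t+G_t+G_t'$ and $e_0=0$, where $|\langle g,G_t\rangle|\le\lambda_t\|g\|_{\mathbb H^1}$ for all $g$. Differentiate $\|e_t\|^2$ and use (11), Young's inequality and Grönwall's inequality. This yields

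$$\sup_{t\le\eta}\|e_t\|^2+\int_0^\eta\|e_t\|_{\mathbb H^1}^2dt\le C\int_0^\eta\lambda_t^2\,dt+C\Big(\int_0^\eta\|G_t'\|\,dt\Big)^2.\tag{13}$$

Apply (13) to $e_t=\mathcal P_t^af-\mathcal P_t^{a'}f$, with $G_t=(\mathcal A^a-\mathcal A^{a'})\mathcal P^{a'}_tf$. It shows that the integrals $\int_0^\eta\|\mathcal P^a_tf\|_{\mathbb H^1}^2dt$, for $a\in[m]$, agree up to constant factors.

We first prove the claims with $\mathcal P^a_\eta$ in place of $P^a$. Integrating the first inequality of (11) gives (a) and $\mathcal N_V(f)\le C\|f\|$. Part (b) follows from the second inequality of (11) and Duhamel's formula

$$\langle g,(\mathcal P^a_\eta-\mathcal P^1_\eta)f\rangle=\int_0^\eta\big\langle(\mathcal P^{1}_{\eta-t})^*g,\,(\mathcal A^a-\mathcal A^1)\mathcal P^a_tf\big\rangle\,dt .$$

For (c) and (d), apply (13) to $e_t=[\mathcal P^a_t,y]f$, with $G'_t=[\mathcal A^a,y]\mathcal P^a_tf$. By (12),

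$$\int_0^\eta\|G'_t\|\,dt\le C|y|_V\,V\sqrt\eta\ \mathcal N_V(f).$$

Taking $V=1$ gives (d). For (c), write $\mathcal P^1_t(yf)=y\mathcal P^1_tf+e_t$. Then use $V\sqrt\eta\le1$ and $\|yf\|_{\mathbb H^1}\le C|y|_V(\|f\|_{\mathbb H^1}+V\|f\|)$.

The mirrors have the same proofs. Finally, $\|P^a-\mathcal P^a_\eta\|\le C\eta$ and $\sqrt\eta\|f\|\le\mathcal N_1(f)$, so all bounds carry over to $P^a$. ∎

#### 5.2.2 Proof of Lemma 3

Part (b) and its mirror follow from Lemma 2(c) and (d), because $\psi$ commutes with multipliers. We prove (a) in three steps.

**Step 1: reduction to $G=0$.** Let $Q$ be any operator that satisfies (a) and its mirror for $G=0$, with growth factor $\gamma\le C$. Put $D^2=\gamma\|f\|^2-\|Qf\|^2$, so that $D^2\ge c\,\mathcal N_V(f)^2$. Since $0\preceq Q^*Q\preceq\gamma$,

$$c\,\mathcal N_V^*(Qf)^2\le\gamma\|Qf\|^2-\|Q^*Qf\|^2\le\gamma D^2 .$$

Also $\|G\|\le C\lambda$. Hence

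$$\|Qf+G\|^2\le\gamma\|f\|^2-D^2+C\lambda D+C\lambda^2\le\gamma\|f\|^2-\tfrac12D^2+C\lambda^2 .$$

This is (a) for general $G$. The mirror follows in the same way.

**Step 2: the case $y=0$.** Let $Q=\sum_a\pi_aP^a$ and $\widetilde Q=\sum_a\varphi_aP^a\varphi_a$. Since $\sum_a\varphi_a^2=1$, the pointwise Cauchy–Schwarz inequality and Lemma 2(a) give

$$\|\widetilde Qf\|^2\le\sum_a\|P^a(\varphi_af)\|^2\le(1+CV^2\eta)\|f\|^2-c\sum_a\mathcal N_V(\varphi_af)^2 .$$

The identity $f=\sum_a\varphi_a(\varphi_af)$ and Lemma 2(c) show that the last sum is at least $c\,\mathcal N_V(f)^2$.

Moreover, $Q-\widetilde Q=\sum_a\varphi_a[\varphi_a,P^a]$, so $\|(Q-\widetilde Q)f\|\le C\sqrt\eta\,\mathcal N_1(f)$. The resulting cross term $C\sqrt\eta\,\|f\|\,\mathcal N_1(f)$ is absorbed by Young's inequality. The adjoint is treated in the same way, using the mirrors of Lemma 2(c) and (d).

**Step 3: general $y$.** By Lemma 2(b) and (c),

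$$|\langle g,(Q_y-Q)f\rangle|\le C|y|_V\,\mathcal N_V^*(g)\,\mathcal N_1(f).\tag{14}$$

Apply (a) for $Q$, with $G=(Q_y-Q)f$ and $\lambda=C\rho\,\mathcal N_V(f)$. For small $\rho$, the term $C\lambda^2$ is absorbed on the left. The adjoint is handled identically, and Step 1 then restores a general $G$. ∎

#### 5.2.3 Proof of Lemma 4

Write $S_k=Q_0\cdots Q_{k-1}$ and $f_k=Q_k\cdots Q_{j-1}f$. Let $\Gamma=e^{C_0V^2\tau/2}$, which is at most $C$. Define the defects

$$D(f)^2=\Gamma^2\|f\|^2-\|Sf\|^2,\qquad D_*(g)^2=\Gamma^2\|g\|^2-\|S^*g\|^2 .$$

Summing Lemma 3(a) and its mirror over the block, with $G=0$, gives

$$\sum_{k=1}^j\mathcal N_V(f_k)^2\le CD(f)^2,\qquad\mathcal M(g)^2:=\sum_{k=0}^{j-1}\mathcal N_V^*(S_k^*g)^2\le CD_*(g)^2.\tag{15}$$

We will show that

$$|\langle g,(S^w-S)f\rangle|\le\lambda_0\,D_*(g)\,D(f),\qquad\lambda_0=CR^{m+4}\sqrt\tau .\tag{16}$$

This implies the lemma. For unit vectors $f$ and $g$, put $b=|\langle g,Sf\rangle|\le\Gamma$. Both $D(f)^2$ and $D_*(g)^2$ are at most $\Gamma^2-b^2$. Therefore, whenever $2\Gamma|t|\lambda_0\le1$,

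$$|\langle g,(S+t(S^w-S))f\rangle|\le b+|t|\lambda_0(\Gamma^2-b^2)\le\Gamma .$$

**Step 1: the perturbed evolution.** By (9) and $|w|\le cR$, Lemma 3 applies to $\widehat Q_k$ on $E\otimes E_R$, with $R$ in place of $V$. Let $\widehat f_k=\widehat Q_k\cdots\widehat Q_{j-1}\iota f$. The difference $e_k=\widehat f_k-\iota f_k$ satisfies

$$e_k=\widehat Q_ke_{k+1}+(\widehat Q_k-Q_k)\,\iota f_{k+1},\qquad e_j=0 .$$

By (14), Lemma 3(a) applies with $\lambda=C\mathcal N_1(f_{k+1})$. Sum over $k$, and use $R^2\tau\le1$ and (15). We obtain $\sum_{k=1}^j\mathcal N_R(e_k)^2\le CD(f)^2$, and hence

$$\sum_{k=1}^j\mathcal N_1(\widehat f_k)^2\le CD(f)^2.\tag{17}$$

**Step 2: commutators over a block.** For a scalar multiplier $\psi$,

$$[S_k^*,\psi]g=\sum_{l<k}Q_{k-1}^*\cdots Q_{l+1}^*\,[Q_l^*,\psi]\,S_l^*g .$$

Fix $l$, and regard the $l$-th term as a sequence indexed by $k$. By the mirror of Lemma 3, its norm in $\ell^2(\mathcal N^*_V)$ is at most

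$$C\|[Q_l^*,\psi]S_l^*g\|\le C\sqrt\eta\,|\psi|_1\,\mathcal N_V^*(S_l^*g).$$

Summing over $l$ and using the Cauchy–Schwarz inequality,

$$\Big(\sum_{k<j}\mathcal N_V^*\big([S_k^*,\psi]g\big)^2\Big)^{1/2}\le C\sqrt\tau\,|\psi|_1\,\mathcal M(g).\tag{18}$$

Together with Lemma 2(c), this also gives

$$\mathcal M(\psi g)\le C|\psi|_1\,\mathcal M(g).\tag{19}$$

**Step 3: memory produces a commutator.** The discrete Duhamel formula reads

$$(S^w-S)f=\operatorname{ev}\sum_{k<j}S_k(\widehat Q_k-Q_k)\widehat f_{k+1}.$$

Factor $\Upsilon_a(v)=(1-e^{-iv_a})\widetilde\Upsilon_a(v)$, where $\widetilde\Upsilon_a$ is the periodic extension of $\vartheta(Rv)v_a/(1-e^{-iv_a})$. This function is smooth, and $|\widetilde\Upsilon_a(u-\pi)|_R\le C$. Expand in the variable $u$:

$$w\,\widetilde\Upsilon_a(u-\pi)(P^a-P^1)\widehat f_{k+1}=\sum_{\theta\in\mathbb Z^m}e^{i\theta\cdot u}\,G_{k,a,\theta}.$$

Pair this identity with $e^{i\theta\cdot u}g'$, for an $E$-valued function $g'$. Lemma 2(b) and (c), together with $|w|\le R$ and $\mathcal N^*_R\le R\,\mathcal N^*_V$, give

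$$|\langle g',G_{k,a,\theta}\rangle|\le CR^2\varpi_\theta^{-1}\,\mathcal N_V^*(g')\,\mathcal N_1(\widehat f_{k+1}).\tag{20}$$

In particular, the series converges absolutely. The operator $S_k$ does not act on $u$. So the substitution $u=\pi(x)$, made after $S_k$ has been applied, yields

$$(S^w-S)f=\sum_{k,a,\theta}\psi_{a,\theta}\,[e^{i\pi_a},S_k]\,G_{k,a,\theta},\qquad\psi_{a,\theta}=e^{i\theta\cdot\pi-i\pi_a}.$$

Pairing with $g$, the term with index $(k,a,\theta)$ becomes

$$\big\langle[S_k^*,e^{-i\pi_a}](\overline{\psi_{a,\theta}}\,g),\ G_{k,a,\theta}\big\rangle .$$

The chain rule gives $|e^{-i\pi_a}|_1\le C$ and $|\psi_{a,\theta}|_1\le C(1+|\theta|^2)$. Apply (20), then the Cauchy–Schwarz inequality in $k$, and then (17), (18) and (19). The result is

$$|\langle g,(S^w-S)f\rangle|\le CR^2\sqrt\tau\ \mathcal M(g)\,D(f)\sum_\theta\frac{1+|\theta|^2}{\varpi_\theta}.$$

The last sum is at most $CR^{m+2}$. With (15), this proves (16). ∎

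### 5.3 Proofs of Theorem 2 and Corollary 1

For Theorem 2, first suppose that $\varepsilon>\varepsilon_0$ or that there are more groups than episodes. Then the claim holds for large $C$, because $|\widehat J|\le T+1$.

Otherwise, Theorem 1 gives $|\mathbb E[W^\pi Y]-J_\eta(\pi)|\le\chi\varepsilon\le1/N$. Let $N_0$ be the group size. By Chebyshev's inequality, each group average is within $2(e^{n^{0.98}}/N_0)^{1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $\delta/|\Pi|$. A union bound over $\Pi$ completes the proof.

For Corollary 1, note that $\mathbb E\widehat f$ is the projection of $\mathbb E[W^\pi Y\mid x_0=\cdot\,]$ onto $\mathbb K$. It is therefore within $\varepsilon$ of the projection of $f^\pi_\eta$. Each coefficient has variance at most $e^{n^{0.98}}/N$, and the Pythagorean theorem gives the claim. ∎

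## 6 Discussion and future work

Coercivity and boundedness in a weighted Sobolev space, which [MZ24] used to control projected Bellman equations, also make the value analytic in the policy, uniformly in the stepsize. This property does not rely on absolute continuity of path laws. It allows one open-loop experiment to evaluate a whole class of feedback policies at a nearly parametric rate.

Our results have several limitations, each of which suggests a question.

- **Constants.** Theorem 2 settles the exponent of $N$. It does not give a practical sample size, since $\varepsilon_0$ is extremely small, and we report no experiments. The correct sub-polynomial factor is unknown. We also do not address the computational cost of maximizing $\widehat J$.
- **Data and policies.** The learner must be able to inject temporally correlated noise, the action set is finite, and the policies are smooth. The optimal rates for logged data and for greedy policies under controlled volatility are not determined here.
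- **Long horizons.** The physical horizon $T$ is fixed. For discounted problems, one could use the weights on windows of unit length to define an off-policy Bellman operator, and then project it as in [MZ24]. The trade-off between window length and approximation error remains to be worked out.

## A Proof of Corollary 2

We follow the method of [TT90]. Put $r^\pi=\sum_a\pi_ar(\cdot,a)$ and $\mathcal D_l=\sum_a\pi_a(\partial_t+\mathcal A^a)^l/l!$. For a smooth function $f(t,x)$, iterating Dynkin's formula gives

$$\sum_a\pi_a\mathcal P^a_\eta f(t+\eta)-f(t)=\sum_{l=1}^\kappa\eta^l\mathcal D_lf(t)+O(\eta^{\kappa+1}).$$

Define $f_0$ by $\mathcal D_1f_0=-r^\pi$ and $f_0(T)=r_T$. For $1\le i<\kappa$, define $f_i$ by

$$\mathcal D_1f_i=-\sum_{l=2}^{i+1}\mathcal D_lf_{i+1-l},\qquad f_i(T)=0 .$$

These are backward Kolmogorov equations for the diffusion with smooth drift $\sum_a\pi_ab^a$ and smooth volatility matrix $(\varphi_1\sigma^1,\dots,\varphi_m\sigma^m)$. Their solutions are therefore smooth.

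By construction, $f=\sum_{i<\kappa}\eta^if_i$ satisfies the Bellman recursion

$$f(t)=\eta r^\pi+\sum_a\pi_a\mathcal P^a_\eta f(t+\eta)$$

up to a uniform error $O(\eta^{\kappa+1})$. The recursion is non-expansive in the supremum norm. Hence

$$J_\eta(\pi)=J_0(\pi)+\sum_{1\le i<\kappa}\eta^i\int f_i(0)\,\xi_0+O(\eta^\kappa).$$

The extrapolation removes the middle sum, and its weights depend only on $\kappa$. Applying Theorem 2 at each of the $\kappa$ holding times finishes the proof. ∎

## B Proof of Proposition 1

In all three parts $r=0$ and $a\in\{1,2\}$.

**Part 1.** On the circle of length $2\pi$, take $dX=\sqrt a\,dB$, uniform $\xi$, and $\xi_0=(1+\cos x)\xi$. Let $Y_H\in\{\pm1\}$ have mean $\pm\lambda\cos x_H$, where $\lambda=1/(4\sqrt N)$ and the sign is unknown. Let $\Pi$ consist of the two constant actions.

Their values are $\pm\lambda e^{-a/2}/2$, so the wrong choice costs more than $\lambda/10$. The two problems differ only in the terminal coins, and the Kullback–Leibler divergence between the laws of the data is at most $3N\lambda^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. So the choice is wrong with probability at least $1/3$ for one of the signs.

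**A common argument for parts 2 and 3.** For $i\in[4N]$, let $\pi^i$ play action $2$ with probability $\lambda_i=i/(4N)$. We construct problems indexed by $i$ with two properties.

- In problem $i$, the policy $\pi^i$ beats every other member of $\Pi$ by at least $1/4$.
- Each episode *hits* at most one index. Until $i$ is hit, the data from problem $i$ can be coupled with those of a fixed null experiment.

Let $i$ be uniform. In the null experiment, the algorithm hits or outputs $i$ with probability at most $(N+1)/(4N)\le1/2$. This gives the claim, and leaves room for exceptional events of total probability $1/6$.

**Part 2.** On $\mathbb R^d$, take $dX=\sqrt a\,dB$ and $X_0\sim\mathcal N(0,I)$. Then (RE(2)) holds with the density $\xi$ of Example 1. Under $\pi^i$, we have $|x_H|^2/d\to2+\lambda_i$ in probability as $d\to\infty$ and $\eta\to0$.

In problem $i$, let $Y_H$ be the indicator of the event $\big||x_H|^2/d-2-\lambda_i\big|<1/(8N)$, which we call hitting $i$. These events are disjoint. The null experiment has zero reward, and both properties hold for large $d$ and small $\eta$.

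**Part 3.** On $(\mathbb R/\mathbb Z)^2$ with uniform $\xi$, take $dx=(a-1)\,dt$ and $dy=0$. Divide each circle into $K$ equal arcs, where $K$ is a large multiple of $8N$. Independently for each $y$-arc, let $S_y$ be the union of a uniformly random half of the $x$-arcs. Let $\xi_0=2\cdot\mathbf 1\{x\in S_y\}$. In problem $i$, let the terminal reward be $\mathbf 1\{x-\lambda_i\in S_y\}$.

As $\eta\to0$, the value of $\pi^i$ tends to one. The value of any other policy in $\Pi$ tends to an average of $K$ independent $[0,1]$-valued variables with mean below $1/2$. So the first property holds with probability tending to one as $K\to\infty$, provided that $\eta$ is small enough.

Except on an event of probability at most $N^2/K$, the episodes start in distinct $y$-arcs, and each of them sees a fresh set $S_y$. Say that an episode hits $i$ if its displacement is at distance less than $1/K$ from $\lambda_i$, modulo one. An episode hits at most one index. If it does not hit $i$, its reward is a Bernoulli variable with mean $(K/2-1)/(K-1)$, independent of everything observed before. The null experiment uses such rewards and uniform initial states. Averaging over the sets $S_y$ completes the proof. ∎
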